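# Learning Rationalizable Play at the Optimal Regret Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns in a game should have low regret against any opponent, and should soon stop playing iteratively dominated actions when its opponents learn too. Standard no-regret algorithms need exponential time for the second task, and the known fast methods give up the first.

In this work we quantify the conflict for games with $N$ players, $K$ actions, elimination depth $L$ and margin $\Delta$. With noisy full information there is none. Our algorithm, *Defer-To-The-Recent-Leader* (DTRL), keeps the regret bound of Hedge up to an additive 5 and reaches rationalizable play within an optimal horizon $\tilde O(L/\Delta^2)$, without knowing $L$ or $\Delta$. With bandit feedback, optimal regret requires a horizon proportional to $KL^2$, and DTRL attains this dependence. Finally, we learn a rationalizable $\epsilon$-coarse correlated equilibrium from $\tilde O(LNK/\Delta^2+K/\epsilon^2)$ samples. This removes a factor $N$ from the second term and answers a question of Wang, Kong, Bai and Jin.

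## 1 Introduction

Prices and bids are increasingly set by learning algorithms, and much of what such an algorithm observes is produced by other learners. Its operator has two reasonable demands. Whatever the competitors do, the algorithm should earn nearly as much as the best fixed action. And when everyone is learning, it should soon abandon actions that no rational participant would choose.

The usual way to meet the first demand is to favor actions with a large cumulative reward. Wu, Xu and Yao [2] showed that this can fail the second demand badly. An action often looks excellent until the opponents drop their own poor actions. By then it has built a long lead, and the time spent working off successive leads grows exponentially.

Two remedies are known. One discounts the past [2]. The other has the players take turns computing best responses [3]. Both run in polynomial time, but neither comes with a bound on the regret of the actions actually played. These works leave open whether a learner with *optimal* regret can eliminate quickly, and how quickly.

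We approach this question as one about changing environments, since each action dropped by an opponent shifts the learner's rewards. Our starting point is the Follow-The-Best-Interval algorithm (FTBI) of Muñoz Medina, Vassilvitskii and Yin [1], designed for non-stationary A/B tests. FTBI scores an action on a time interval by its reward *minus the reward of the algorithm's own choices*, and its analysis shows that the largest score stays small. We use these two properties to detect dominated actions without finding the strategies that dominate them.

We first describe the problem, our results and earlier work. Section 2 fixes the model, and Sections 3 and 4 give the algorithm and its upper and lower bounds. Section 5 treats equilibrium learning.

### 1.1 Iterated Dominance

An action is *dominated* if some mixed strategy does better against everything the opponents can do. Deleting dominated actions may make further actions dominated. The actions that survive repeated deletion are *rationalizable* [4, 5]. We write $\Delta$ for the margin required in each deletion and $L$ for the number of deletion steps. Throughout, $\tilde O$ and $\tilde\Omega$ hide logarithmic factors. We prove three results.

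1. **Full information.** DTRL has regret at most $\sqrt{(T/2)\ln K}+5$ over $T$ rounds against any environment. If all players use it and $T\ge\tilde O(L/\Delta^2)$, then with high probability only rationalizable actions are played in the second half of the run. A horizon $\Omega(L/\Delta^2)$ is necessary even with no regret requirement.

2. **Bandit feedback.** Suppose each payoff depends on at most $d$ opponents. DTRL has regret $O(\sqrt{KT\ln K})$ and reaches rationalizable play, up to its exploration probability, once $T\ge\tilde O(KL^2/\Delta^4+Kd^2/\Delta^2)$. Any algorithm with regret $\tilde O(\sqrt{KT})$ needs $T=\tilde\Omega(KL^2/\Delta^2)$ in self-play, even for logarithmic $d$. The bounds match in $K$ and $L$. They do not match in $\Delta$.

3. **Equilibria.** A rationalizable $\epsilon$-coarse correlated equilibrium (CCE) can be learned from $\tilde O(LNK/\Delta^2+K/\epsilon^2)$ bandit samples.

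### 1.2 Related work

Low regret does not imply rationalizability. Viossat and Zapechelnyuk [6] give no-regret play supported entirely on dominated actions, and Piliouras et al. [7] show that this can happen even under fast convergence. Hedge does remove dominated actions quickly [8]. For iterated dominance, however, Wu et al. [2] prove that dual averaging with non-increasing learning rates can take exponentially many rounds.

The same paper proposes Exp3-DH, which discounts old rewards. As restated in [3], it needs $\tilde O(L^{1.5}N^3K^{1.5}\zeta^{-3}\Delta^{-3})$ rounds to bring the probability of non-rationalizable actions down to $\zeta$, and it has no regret guarantee. With a suitable exploration rate our bound for this task is $\tilde O(LK\Delta^{-2}\max\{1/\zeta,N/\Delta\})$. We assume bounded rewards and a known horizon, whereas [2] allows noise of finite variance.

Wang et al. [3] let the players follow a joint sampling schedule. They find one rationalizable profile with $\tilde O(LNK/\Delta^2)$ samples and a rationalizable $\epsilon$-CCE with $\tilde O(LNK/\Delta^2+NK/\epsilon^2)$ samples. They observe that an unconstrained CCE needs only $\tilde O(K/\epsilon^2)$ samples and leave the removal of the extra factor $N$ open.

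Several of our tools are borrowed. Weights centered at the learner's own reward, which we take from [1], go back to sleeping experts [9] and are also used for growing sets of experts [14]. Moving from one strategy to another through a steep function of their discounted difference, at almost no loss, is the idea of Kapralov and Panigrahy [10]; see also [11]. Lemma 1 is a version of their argument for estimated rewards and changing windows. We also use Exp4 [12] and implicit exploration [13]. The decreasing sampling rate in Section 5 follows the minibatch schedule of [3]. Our lower bound uses a chain that reveals one link at a time, as is common in stochastic optimization [15].

## 2 Setup

Let $K\ge2$ and $T\ge8$. Write $e_k$ for the point mass on action $k\in[K]$, and $\mathbb E_t$ for expectation given everything that happened before round $t$.

In round $t$ the learner picks a distribution $p_t$ and the environment picks $\mu_t\in[0,1]^K$, both based on the past. The learner draws $x_t\sim p_t$. The reward vector $r_t\in[0,1]^K$ has mean $\mu_t$ given the past and $x_t$. With *full information* the learner sees $r_t$. With *bandit feedback* it sees only $r_t(x_t)$. Its pseudo-regret, which we call regret, is

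$$R_T=\max_k\ \mathbb E\sum_{t=1}^T\big(r_t(k)-r_t(x_t)\big).$$

A game has $N$ players with payoffs $u_i:[K]^N\to[0,1]$, extended linearly to distributions. Given the past, the players draw their actions independently. Given also the current profile, $r^i_t(k)$ has mean $u_i(k,x_t^{-i})$. Each player thus faces an environment as above, with $\mu^i_t(k)=u_i(k,p_t^{-i})$. A player sees only its own actions and feedback. The *degree* $d\le N-1$ is the largest number of opponents on which one payoff function depends.

We use the definition of rationalizability from [3].

**Definition 1.** Fix $\Delta\in(0,1]$ and let $S_0^i=[K]$. For $\ell\ge1$, let $S^i_\ell$ consist of the actions $k$ for which no distribution $\nu$ on $[K]$ satisfies

$$u_i(\nu,x^{-i})\ge u_i(k,x^{-i})+\Delta\qquad\text{for all }x^{-i}\in\prod_{i'\ne i}S^{i'}_{\ell-1}. \tag{1}$$

The *depth* $L$ is the least $\ell\ge1$ with $S^i_{\ell+1}=S^i_\ell$ for all $i$. The actions in $S^i_L$ are *$\Delta$-rationalizable*.

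These sets decrease with $\ell$. They are nonempty, because a best response to a profile from the previous step always survives.

## 3 Defer-To-The-Recent-Leader

The weight that FTBI gives to action $k$ on an interval $I$ is $\sum_{s\in I}(r_s(k)-r_s(x_s))$. Suppose a learner follows such weights on a recent window of length $n$ and keeps all of them below roughly $\sqrt n$. If $k$ has been dominated throughout the window, its weight trails that of the dominating mixture by $\Delta n$. For $n\gg1/\Delta^2$ its weight is therefore very negative. A dominated action can thus be recognized from its own weight alone.

Playing this *recent leader* directly gives a regret bound of order $T/\sqrt n$. Since $L$ windows must fit in the horizon, this is at least $\sqrt{LT}$. We therefore run the recent leader only in simulation, and choose among the actions by exponential weights on the whole history. The link between the two is that each action hands its probability to the recent leader as its weight becomes negative. The handover starts at a scale of $1/T$ and grows exponentially, so false alarms cost almost nothing.

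We now fix the ingredients.

**Estimates.** With full information, set

$$\gamma=0,\qquad v=1,\qquad \lambda=\sqrt{8\ln K/T},\qquad \hat r_t=r_t,\qquad \hat c_t=1-r_t.$$

With bandit feedback, pick an exploration rate $\gamma\in(0,1/2]$, set $v=K/\gamma$ and $\lambda=\sqrt{\ln K/(KT)}$, and let

$$\hat r_t(k)=\frac{r_t(k)\mathbf 1\{x_t=k\}}{p_t(k)},\qquad \hat c_t(k)=\frac{(1-r_t(k))\mathbf 1\{x_t=k\}}{p_t(k)}.$$

The algorithm will ensure $p_t(k)\ge\gamma/K$. In both models $0\le\hat r_t(k)\le v$ and $\mathbb E_t\hat r_t=\mu_t$. Hence

$$\mathbb E_t\langle\nu,\hat r_t\rangle^2\le v\quad\text{for every distribution $\nu$ determined by the past.} \tag{2}$$

**Windows.** Since $\Delta$ is unknown, we pass through geometrically increasing window lengths. Let $M=\lfloor T/(2\lceil\log_2T\rceil)\rfloor$. Let $J$ be the largest $j\ge1$ with $4^jv\le M$, or $J=1$ if there is none. Round $t$ belongs to *phase* $j(t)=\min\{\lceil t/M\rceil,J\}$. Set

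$$n_t=4^{j(t)}v,\qquad \rho_t=1/n_t,\qquad \beta_t=2^{-j(t)}/v.$$

Both $\rho_t$ and $\beta_t$ are non-increasing, and

$$\beta_tv\le\tfrac12,\qquad\beta_t^2v=\rho_t,\qquad\beta_tn_t=2^{j(t)},\qquad JM\le T/2. \tag{3}$$

**Handover.** Let $g(z)=\min\{1,(e^z-1)/T\}$ for $z\ge0$, and $g(z)=0$ for $z<0$.

> **Algorithm 1: Defer-To-The-Recent-Leader**
>
> Set $W_0=0$. For $t=1,\dots,T$:
>
> 1. Form the recent leader $q_t(k)\propto\exp(\beta_tW_{t-1}(k))$.
> 2. For each $k$, set $b_t(k)=g(-\beta_tW_{t-1}(k))$ and $f_t^k=(1-b_t(k))e_k+b_t(k)q_t$.
> 3. Set $\pi_t(k)\propto\exp\big(-\lambda\sum_{s<t}\langle f_s^k,\hat c_s\rangle\big)$ and $\bar p_t=\sum_k\pi_t(k)f_t^k$.
> 4. Draw $x_t$ from $p_t=(1-\gamma)\bar p_t+\gamma\,\mathrm{Unif}[K]$ and observe the feedback.
> 5. For each $k$, update $W_t(k)=(1-\rho_t)\big(W_{t-1}(k)+\hat r_t(k)-\langle q_t,\hat r_t\rangle\big)$.

**Remark.** A round takes $O(K)$ time. The algorithm does not use $N$, $d$, $L$, $\Delta$ or the player's identity. Its elimination guarantee holds for any choice of $\pi_t$, so another experts algorithm may replace step 3.

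## 4 Analysis

Our main theorem gives both guarantees for the same algorithm. For $\delta\in(0,1)$, write $\Lambda=\ln(9NKT/\delta)$.

**Theorem 1.**

*(a) In every environment, DTRL satisfies*

$$R_T\le\sqrt{(T/2)\ln K}+5\quad\text{with full information},$$

$$R_T\le2\sqrt{KT\ln K}+\gamma T+5\quad\text{with bandit feedback}.$$

*(b) Suppose all players of a game run DTRL with the same parameters. With probability at least $1-\delta$, the following holds for every $\Delta$ whose depth $L$ satisfies*

$$T\ge 2^{18}\,\frac{Lv\Lambda^4}{\Delta^2}\qquad\text{and}\qquad d\gamma\le\frac\Delta8. \tag{4}$$

*In every round $t>T/2$, every player puts probability at most $\gamma+\delta/(NT)$ on actions that are not $\Delta$-rationalizable.*

With full information $v=1$ and $\gamma=0$, which gives the first result of Section 1.1. With bandit feedback and $\gamma=\sqrt{K/T}$, we have $v=\sqrt{KT}$, and (4) becomes $T\ge\tilde O(KL^2/\Delta^4+Kd^2/\Delta^2)$.

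### 4.1 Proof of the Main Theorem

We use three lemmas, whose proofs are in the Appendix. The first says that deferring costs an action almost nothing.

**Lemma 1.** *In every environment and for every $k$, $\ \mathbb E\sum_{t=1}^T\langle f_t^k-e_k,\mu_t\rangle\ge-5$.*

The second bounds the largest weight and the accumulated noise. Define $\xi_0=0$ and $\xi_t=(1-\rho_t)(\xi_{t-1}+\hat r_t-\mu_t)$.

**Lemma 2.** *In every environment, with probability at least $1-\delta/N$,*

$$\beta_{t+1}W_t(k)\le\Lambda\quad\text{and}\quad\beta_{t+1}|\xi_t(k)|\le\Lambda\qquad\text{for all $k$ and all }t<T.$$

The third is deterministic. It says that a persistent advantage overcomes any past within a few windows, and stays visible when the window grows.

**Lemma 3.** *Let $m_0=0$ and $m_t=(1-\rho_t)(m_{t-1}+\alpha_t)$, where $\alpha_t\ge-1$. Let $n=4^jv$ satisfy $50\le n\le M$, and put $D=\lceil n\ln(8/\Delta)\rceil$. Suppose that rounds $t_1+1,\dots,t_1+D$ lie in phase $j$, and that $\alpha_t\ge\Delta/2$ for all $t>t_1$. Then $m_t\ge\Delta n_{t+1}/16$ whenever $t_1+D\le t<T$.*

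**Proof of Theorem 1(a).** Let $a_t(k)=\langle f_t^k,\hat c_t\rangle\ge0$. The standard inequality for exponential weights with nonnegative losses [16] states that, for every $k$,

$$\sum_t\big(\langle\pi_t,a_t\rangle-a_t(k)\big)\le\frac{\ln K}\lambda+\frac\lambda2\sum_t\sum_{k'}\pi_t(k')a_t(k')^2.$$

For losses in $[0,1]$, the last term can be replaced by $\lambda T/8$. With full information the right side is then $\sqrt{(T/2)\ln K}$. With bandit feedback, Jensen's inequality gives

$$\mathbb E_t\sum_{k'}\pi_t(k')a_t(k')^2\le\mathbb E_t\sum_{k'}\bar p_t(k')\hat c_t(k')^2\le\sum_{k'}\frac{\bar p_t(k')}{p_t(k')}\le2K,$$

so the right side has expectation at most $2\sqrt{KT\ln K}$.

In both cases the left side has expectation $\mathbb E\sum_t\langle f_t^k-\bar p_t,\mu_t\rangle$. Replacing $f^k_t$ by $e_k$ adds at most 5, by Lemma 1. Replacing $\bar p_t$ by $p_t$ adds at most $\gamma T$. ∎

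**Proof of Theorem 1(b).** Work on the event that Lemma 2 holds for all $N$ players. This event does not depend on $\Delta$.

Fix $\Delta$ satisfying (4). Let $j$ be the least integer with $2^j\ge64\Lambda/\Delta$, and let $n$ and $D$ be as in Lemma 3. Since $T\ge8/\Delta$, we have $\ln(8/\Delta)\le\Lambda$, and so $D\le2^{15}v\Lambda^3/\Delta^2$. Also $M\ge T/(8\Lambda)$. Thus (4) gives $LD\le M$. In particular $50\le n\le M$ and $j\le J$. Put $t_0=(j-1)M$.

We show by induction on $\ell\le L$ that

$$p_t^i\big([K]\setminus S^i_\ell\big)\le\gamma+\frac{\delta}{NT}\qquad\text{for all $i$ and all }t>t_0+\ell D. \tag{5}$$

This suffices, because $t_0+LD\le jM\le T/2$. The case $\ell=0$ is trivial.

Assume (5) for $\ell-1$. Fix a player $i$, whose index we drop, and an action $k\notin S_\ell^i$. Let $\nu$ satisfy (1). In any round $t>t_0+(\ell-1)D$, the probability that some opponent affecting $u_i$ plays outside its set $S_{\ell-1}$ is at most $d\gamma+1/T\le\Delta/4$. Therefore

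$$\alpha_t:=\langle\nu-e_k,\mu_t\rangle\ge(1-\Delta/4)\Delta-\Delta/4\ge\Delta/2.$$

The centering term in step 5 is the same for all actions, so

$$\langle\nu-e_k,W_t\rangle=m_t+\langle\nu-e_k,\xi_t\rangle,$$

with $m_t$ as in Lemma 3. For $t_0+\ell D\le t<T$, Lemmas 2 and 3 together with (3) yield

$$\beta_{t+1}\Big(\max_{k'}W_t(k')-W_t(k)\Big)\ge\frac{2^{j(t+1)}\Delta}{16}-2\Lambda\ge2\Lambda.$$

This has two consequences. First, $q_{t+1}(k)\le e^{-2\Lambda}$. Second, the bound on the largest weight gives $-\beta_{t+1}W_t(k)\ge\Lambda\ge\ln(T+1)$, so $b_{t+1}(k)=1$.

Both hold for every $k\notin S^i_\ell$. Hence each distribution $f^{k'}_{t+1}$ places mass outside $S_\ell^i$ only through $q_{t+1}$, and that mass is at most $Ke^{-2\Lambda}\le\delta/(NT)$. Averaging over $\pi_{t+1}$ and adding the exploration probability proves (5). ∎

### 4.2 Lower Bounds

The next theorem applies even to algorithms that know all the parameters.

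**Theorem 2.** *Let $K\ge3$, $\Delta\le1/16$, $L\ge1$ and $d=\lceil4\ln(4LT)\rceil$. Suppose all players run independent copies of one algorithm. Suppose that in every game with $Ld$ players, depth $L$ and degree at most $d$, each player's action in round $T$ is $\Delta$-rationalizable with probability at least $5/6$.*

*(a) With full information, $T\ge L/(256\Delta^2)$.*

*(b) With bandit feedback, there is an i.i.d. environment in which the algorithm has $R_T\ge L(K-1)/(256\Delta)$.*

The proof, in Appendix D, arranges the players in $L$ layers. A layer can learn its rationalizable actions only after the previous layer has found its own. A player does not know when its turn will come, so it must explore enough for every possible turn.

Part (a) shows that DTRL is optimal with full information, up to logarithms. Part (b) shows that regret $C\sqrt{KT}$ forces $T=\Omega(KL^2/(C^2\Delta^2))$.

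## 5 Rationalizable Equilibria

We turn to the sampling model of [3]. The players know $L$ and $\Delta$ and follow a joint schedule. One *sample* is one play of a profile, after which each player sees its own noisy payoff. A distribution $\Pi$ on profiles is an *$\epsilon$-CCE* if $u_i(k,\Pi^{-i})\le u_i(\Pi)+\epsilon$ for all $i$ and $k$. It is $\Delta$-rationalizable if it uses only $\Delta$-rationalizable actions.

**Theorem 3 (Wang et al. [3]).** *A $\Delta$-rationalizable $\epsilon$-CCE can be found with probability at least $1-\delta$ from $\tilde O(LNK/\Delta^2+NK/\epsilon^2)$ samples.*

We use this result only at the coarse accuracy $\epsilon=\Delta$, and prove the following.

**Theorem 4.** *A $\Delta$-rationalizable $\epsilon$-CCE can be found with probability at least $1-\delta$ from $\tilde O(LNK/\Delta^2+K/\epsilon^2)$ samples.*

The second term is what a single player needs to find an $\epsilon$-optimal action [17]. The first is necessary for constant $L\ge2$ [3].

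The factor $N$ in Theorem 3 arises because only one player explores at a time. We let all players learn at once, each on a growing set of actions certified by rare audits. As in FTBI, an action's weight is its estimated advantage over the player's own choices on an interval, which here starts at its admission. A late action therefore needs no accurate record of its past.

We may assume $\epsilon\le\Delta$, since otherwise we run at accuracy $\Delta$. Let $T$ be the least positive integer with $T\ge54^2K\Lambda/\epsilon^2$, where again $\Lambda=\ln(9NKT/\delta)$. Set

$$B=6\sqrt{KT\Lambda},\qquad\tau=\frac{8B}\Delta,\qquad\eta=\sqrt{\frac\Lambda{KT}},\qquad\phi_t=\frac{256\Lambda}{\Delta^2(\tau+t)}.$$

These choices give $\tau\ge256\Lambda/\Delta^2$, so $\phi_t\le1$.

> **Algorithm 2** (each player keeps its own $\hat U$, $W$ and admitted set)
>
> Obtain a $\Delta$-rationalizable $\Delta$-CCE $\Pi_0$ from Theorem 3, with failure probability $\delta/2$. For each $i$ and $k$, draw $\lceil256\Lambda/\Delta^2\rceil$ profiles from $\Pi_0$ and play them with the action of $i$ replaced by $k$. Let $\hat U_0(k)$ be $\tau$ times the average reward. Set $W_0=0$.
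>
> For $t=1,\dots,T$:
>
> 1. Permanently admit every $k$ with $\hat U_{t-1}(k)\ge\max_{k'}\hat U_{t-1}(k')-\Delta(\tau+t-1)/2$.
> 2. Each player draws $x_t^i$ from $p_t(k)\propto e^{\eta W_{t-1}(k)}$ on its admitted actions. The profile $x_t$ is played, and the player observes a reward $1-y_t$.
> 3. Set $\hat c_t(k)=y_t\mathbf 1\{x^i_t=k\}/(p_t(k)+\eta)$. For admitted $k$, update $W_t(k)=W_{t-1}(k)+\langle p_t,\hat c_t\rangle-\hat c_t(k)$. Other weights stay at zero.
> 4. Set $\hat U_t=\hat U_{t-1}$. With probability $\phi_t$, using one coin for all players, hold an *audit*: for each $i$ and $k$, play $(k,x_t^{-i})$ once and add the reward of $i$, divided by $\phi_t$, to its $\hat U_t(k)$.
>
> Output the mixture $\Pi$ that gives weight $\tau/(\tau+T)$ to $\Pi_0$ and weight $1/(\tau+T)$ to each $x_t$.

In the analysis of FTBI, the bound on the largest weight grows by a fixed amount with each interval. The same could happen here with each admission. However, just before an action is admitted it trails the leader by at least $\Delta\tau/4=2B$, and this deficit cancels the increase. Appendix E gives the proof.

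## 6 Conclusion

We have shown that weights centered at the learner's own reward let a no-regret algorithm discard iteratively dominated actions quickly. With full information, optimal regret and optimal elimination time can be had together. With bandit feedback, optimal regret makes the horizon quadratic in the depth. In learning a CCE, rationalizability adds only a term that is independent of the accuracy, up to logarithms. Our bandit bounds on the horizon still differ by a factor $\Delta^{-2}$, and we do not know whether the term involving $d$ is needed.

## Appendix

### A Proof of Lemma 1

Fix $k$. Let

$$y_t=\langle q_t,\hat r_t\rangle-\hat r_t(k),\qquad Y_t=-W_{t-1}(k)+y_t,$$

so that $-W_t(k)=(1-\rho_t)Y_t$. Set $Y_0=0$, $\beta_0=\beta_1$ and $\rho_0=\rho_1$. Since $y_t$ is a difference of two numbers in $[0,v]$, (2) and (3) give $|\beta_ty_t|\le1$ and $\mathbb E_t(\beta_ty_t)^2\le2\rho_t$.

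Let $G(z)=\int_0^zg$. This function is convex and nonnegative, with $G(0)=0$. Define the potential $P_t=G(\beta_tY_t)/\beta_t$.

Fix $t$ and put $z=-\beta_tW_{t-1}(k)$, so that $b_t(k)=g(z)$. By convexity, $G(\beta Y)/\beta$ is non-decreasing in $\beta$. Hence

$$\beta_tP_{t-1}\ge G(\beta_tY_{t-1})\ge G(z)+g(z)(\beta_tY_{t-1}-z)\ge G(z)+\rho_tzg(z). \tag{6}$$

For the last step, either $z\le0$ and $g(z)=0$, or $z>0$ and $\beta_tY_{t-1}-z=z\rho_{t-1}/(1-\rho_{t-1})\ge\rho_tz$.

Next, $g'\le e\,(g(z)+1/T)$ almost everywhere on $[z-1,z+1]$. If $g(z)<1$, this follows from $g'(w)\le e^w/T$ and $e^z/T\le g(z)+1/T$. If $g(z)=1$, it follows from the global bound $g'\le1+1/T$. Taylor's theorem applied to $\beta_tP_t=G(z+\beta_ty_t)$ now gives

$$\beta_t\mathbb E_tP_t\le G(z)+\beta_tg(z)\mathbb E_ty_t+e\rho_t\big(g(z)+1/T\big). \tag{7}$$

Subtract (6) from (7) and divide by $\beta_t$:

$$\mathbb E_tP_t-P_{t-1}\le b_t(k)\mathbb E_ty_t+\frac{\rho_t}{\beta_t}\Big((e-z)g(z)+\frac eT\Big).$$

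The product $(e-z)g(z)$ is positive only for $0<z<e$, where it is at most $(e-z)e^z/T\le e^{e-1}/T$. Moreover $e^{e-1}+e<9$ and $\rho_t/\beta_t\le1/2$. Finally, $b_t(k)\mathbb E_ty_t=\langle f_t^k-e_k,\mu_t\rangle$. Therefore

$$\mathbb E_tP_t-P_{t-1}\le\langle f_t^k-e_k,\mu_t\rangle+5/T.$$

Take expectations, sum over $t$, and use $P_0=0\le P_T$. ∎

### B Proof of Lemma 2

Let $\theta_t=(1-\rho_t)\beta_{t+1}/\beta_t$, which lies in $(0,1-\rho_t]$. Suppose nonnegative adapted processes $X_t$ and $Z_t$ satisfy

$$X_0=1,\qquad X_t\le(X_{t-1}Z_t)^{\theta_t},\qquad\mathbb E_tZ_t\le1+\rho_t. \tag{8}$$

Then $\mathbb EX_t\le e$ for all $t$. Indeed, Jensen's inequality and induction give

$$\mathbb EX_t\le(e^{\rho_t}\mathbb EX_{t-1})^{\theta_t}\le e^{(1+\rho_t)(1-\rho_t)}\le e.$$

We apply this twice, using $e^w\le1+w+w^2$ for $|w|\le1$.

For the weights, take

$$X_t=\frac1K\sum_ke^{\beta_{t+1}W_t(k)},\qquad Z_t=\sum_kq_t(k)\,e^{\beta_t(\hat r_t(k)-\langle q_t,\hat r_t\rangle)}.$$

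Concavity of $w\mapsto w^{\theta_t}$ gives $X_t\le(X_{t-1}Z_t)^{\theta_t}$. The linear term in the expansion of $Z_t$ vanishes because of the centering. So $Z_t\le1+\beta_t^2\sum_kq_t(k)\hat r_t(k)^2$, and (8) follows from (2) and (3).

For the noise, fix $k$ and a sign, and take

$$X_t=e^{\pm\beta_{t+1}\xi_t(k)},\qquad Z_t=e^{\pm\beta_t(\hat r_t(k)-\mu_t(k))}.$$

The exponent of $Z_t$ has conditional mean zero and conditional variance at most $\rho_t$, so (8) holds again.

By Markov's inequality, the claimed bounds fail at a given $t$ with probability at most $(eK+2eK)e^{-\Lambda}\le\delta/(NT)$. A union bound over $t$ finishes the proof. ∎

### C Proof of Lemma 3

Since $n_t$ is non-decreasing, induction gives $m_t\ge-(1-\rho_t)(n_t+1)\ge-n_t$ for all $t$.

For $t>t_1$ we have $n_t\ge50$, and hence

$$m_t\ge(1-\rho_t)m_{t-1}+\rho_t\cdot0.49\,\Delta n_t. \tag{9}$$

If $u\ge D$ and round $t_1+u$ is in phase $j$, iterating (9) gives

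$$m_{t_1+u}\ge0.49\Delta n-1.49\,n\,e^{-u/n}\ge\Delta n\,(0.49-1.49/8)\ge\Delta n/4.$$

As $n_{t+1}\le4n_t$, this proves the claim within phase $j$.

Now suppose a phase ends with $m\ge\Delta n'/4$, where $n'$ is its window length. The next phase has window length $n''=4n'$ and starts with $m\ge\Delta n''/16$. By (9), this bound persists throughout that phase. If the phase is not the last, it has $M\ge n''$ rounds, so it ends with

$$m\ge0.49(1-e^{-1})\Delta n''\ge\Delta n''/4.$$

Induction over the phases proves the claim. ∎

### D Proof of Theorem 2

**The games.** There are $L$ layers of $d$ players. Each player $i$ has a hidden action $h_i$, drawn independently and uniformly from $\{2,\dots,K\}$. A layer *hits* in a round if all its players choose their hidden actions. Layer 1 is always *open*, and layer $\ell>1$ is open exactly when layer $\ell-1$ hits.

Action 1 pays $1/2+\Delta$. Action $h_i$ pays $1/2+2\Delta$ when the layer of $i$ is open. All other payoffs are $1/2$. Rewards are independent Bernoulli variables with these means.

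The profile $h$ is a Nash equilibrium, so no hidden action is ever deleted. Actions other than 1 and $h_i$ are deleted at the first step. Action 1 of layer $\ell$ is deleted at step $\ell$ exactly. Thus the depth is $L$, and only hidden actions are $\Delta$-rationalizable.

**Information per round.** Let $\mathbb P_0$ be the law of one player's history when its layer is never open. This is an i.i.d. environment, in which

$$R_T=\Delta\sum_t\mathbb P_0(x_t\ne1).$$

The divergence from $\mathrm{Ber}(1/2)$ to $\mathrm{Ber}(1/2+2\Delta)$ is $-\frac12\ln(1-16\Delta^2)\le16\Delta^2$. Define

$$\iota_t=16\Delta^2\quad\text{(full information)},\qquad\iota_t=\frac{16\Delta^2\,\mathbb P_0(x_t\ne1)}{K-1}\quad\text{(bandit)}.$$

Both claims are equivalent to $\sum_t\iota_t\ge L/16$.

Split $[T]$ greedily into maximal consecutive blocks on which $\iota_t$ sums to at most $1/8$. Let the blocks end at $t_1<\dots<t_m=T$, and put $t_0=0$. Since $\iota_t\le1/16$, every block but the last has sum greater than $1/16$. It therefore suffices to prove $m>L$. Suppose instead that $m\le L$.

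**One layer per block.** Let $A_\ell$ be the event that layer $\ell$ hits in some round $t\le t_\ell$, and let $A_0=\emptyset$.

Fix $\ell\le m$ and condition on the hidden actions and complete histories of all earlier layers. These are unaffected by layer $\ell$. After conditioning, the rounds in which layer $\ell$ is open are fixed. Its players are independent, and their hidden actions remain uniform.

Assume that $A_{\ell-1}$ fails, so that layer $\ell$ is closed through round $t_{\ell-1}$. For one of its players, let $\mathbb P_k$ be the conditional law of its history when its hidden action is $k$. Restrict all laws to rounds up to $t_\ell$. The chain rule for divergence gives

$$\frac1{K-1}\sum_{k=2}^K\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le\sum_{t_{\ell-1}<t\le t_\ell}\iota_t\le\frac18.$$

By the inequalities of Pinsker and Jensen, for every $t\le t_\ell$,

$$\frac1{K-1}\sum_{k=2}^K\mathbb P_k(x_t=k)\le\frac1{K-1}+\frac14\le\frac34. \tag{10}$$

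Independence of the $d$ players and a union bound over $t$ give

$$\mathbb P(A_\ell\setminus A_{\ell-1})\le T(3/4)^d\le\frac1{4L}.$$

Consequently $\mathbb P(A_{m-1})\le1/4$. Apply (10) with $\ell=m$ and $t=T$. A fixed player of layer $m$ misses its hidden action in round $T$ with probability at least $\frac34\cdot\frac14>\frac16$. The same holds for some fixed $h$, contradicting the hypothesis. ∎

### E Proof of Theorem 4

Assume that the call to Theorem 3 succeeded. Fix a player $i$ and define

$$U_t(k)=\tau u_i(k,\Pi_0^{-i})+\sum_{s\le t}u_i(k,x_s^{-i}),\qquad Q_t(k)=U_t(k)-\tau u_i(\Pi_0)-\sum_{s\le t}u_i(x_s).$$

The gain from deviating to $k$ under $\Pi$ is $Q_T(k)/(\tau+T)$. For the analysis, apply the admission rule once more in round $T+1$. Let $\sigma_k$ be the round in which $k$ is admitted, with $\sigma_k=\infty$ if it never is.

**Step 1: the audits are accurate.** Fix $k$ and $0\le t\le T$, and let $V=\Delta^2(\tau+t)/(256\Lambda)$. The error $\hat U_t(k)-U_t(k)$ is a sum of martingale differences, one per initial sample and one per round. Each is at most $V$ in absolute value, and their conditional variances sum to at most $(\tau+t)V$.

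With $w=\Delta/(16V)$, the bound $e^a\le1+a+a^2$ for $|a|\le1$ gives

$$\mathbb P\Big(|\hat U_t(k)-U_t(k)|>\tfrac{\Delta(\tau+t)}8\Big)\le2\exp\Big(w^2(\tau+t)V-\tfrac{w\Delta(\tau+t)}8\Big)=2e^{-\Lambda}.$$

We assume from now on that

$$|\hat U_t(k)-U_t(k)|\le\Delta(\tau+t)/8\qquad\text{for all players and all }k,t. \tag{11}$$

**Step 2: only rationalizable actions are admitted.** Suppose this is true for all players through round $t\ge0$, and let $k\notin S^i_L$. Then $k$ satisfies (1) against every profile that enters $U_t$. So $U_t(k)\le\max_{k'}U_t(k')-\Delta(\tau+t)$. By (11), its estimate trails the largest estimate by at least $3\Delta(\tau+t)/4$, and it is not admitted in round $t+1$. By induction, $\Pi$ is $\Delta$-rationalizable.

**Step 3: regret since admission.** We claim that

$$Q_t(k)\le Q_{\sigma_k-1}(k)+B\qquad\text{whenever }\sigma_k-1\le t\le T. \tag{12}$$

Write $c_s(k)=1-u_i(k,x_s^{-i})$ and $H_s=\sum_k\hat c_s(k)$. In round $s$, the part of $\sum_ke^{\eta W(k)}$ that belongs to admitted actions is multiplied by

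$$e^{\eta\langle p_s,\hat c_s\rangle}\sum_kp_s(k)e^{-\eta\hat c_s(k)}\le\exp\Big(\frac{\eta^2}2\sum_kp_s(k)\hat c_s(k)^2\Big)\le e^{\eta^2H_s/2}.$$

Here we used $e^{-a}\le1-a+a^2/2$ for $a\ge0$, and $p_s(k)\hat c_s(k)\le1$. The rest of the sum is unchanged, and the sum starts at $K$. Thus

$$W_t(k)\le\frac{\ln K}\eta+\frac\eta2\sum_{s\le T}H_s. \tag{13}$$

For admitted $k$, the inequality $e^a\le1/(1-a)$ for $a<1$ gives

$$e^{\eta\hat c_s(k)}\le1+\frac{\eta y_s\mathbf 1\{x_s^i=k\}}{p_s(k)}.$$

Given the past and $x_s^{-i}$, the right side has mean $1+\eta c_s(k)\le e^{\eta c_s(k)}$. Admission in round $s$ depends only on earlier rounds. So $\exp\big(\eta\sum_{s=\sigma_k}^t(\hat c_s(k)-c_s(k))\big)$ is a supermartingale. By Ville's inequality, except with probability $e^{-\Lambda}$ for each $k$,

$$\sum_{s=\sigma_k}^t\big(\hat c_s(k)-c_s(k)\big)\le\Lambda/\eta\qquad\text{for all }t\le T. \tag{14}$$

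Since $\hat c_s(k)=0$ before admission, summing (14) over $k$ gives $\sum_{s\le T}H_s\le KT+K\Lambda/\eta$.

By the maximal Azuma–Hoeffding inequality, except with probability $2e^{-\Lambda}$, the sum of $c_s(x_s^i)-y_s$ over every interval is at most $\sqrt{2T\Lambda}$. Also $y_s=\langle p_s,\hat c_s\rangle+\eta H_s$. Combining these facts with (13) and (14),

$$\begin{aligned}\sum_{s=\sigma_k}^t\big(c_s(x_s^i)-c_s(k)\big)&\le\sqrt{2T\Lambda}+W_t(k)+\eta\sum_{s\le T}H_s+\frac\Lambda\eta\\&\le\sqrt{2T\Lambda}+\frac{2\Lambda}\eta+\frac32(\eta KT+K\Lambda)\le B.\end{aligned}$$

The last step uses $K\ge2$ and $T\ge K\Lambda$. This proves (12).

**Step 4: admissions do not accumulate regret.** We show by induction on $\sigma_k$ that every admitted action has $Q_{\sigma_k-1}(k)\le8B$.

If $\sigma_k=1$, then $Q_0(k)\le\Delta\tau=8B$, because $\Pi_0$ is a $\Delta$-CCE.

Otherwise put $t=\sigma_k-2$, and let $k'$ maximize $\hat U_t$. Then $\sigma_{k'}\le t+1<\sigma_k$, so the induction hypothesis and (12) give $Q_t(k')\le9B$. Action $k$ failed the test in round $t+1$, so (11) gives

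$$Q_t(k)\le Q_t(k')-\Delta\tau/4\le7B.$$

Hence $Q_{t+1}(k)\le7B+1\le8B$, as required.

By (12), every admitted action has $Q_T(k)\le9B$. An action that is never admitted fails the test in round $T+1$, so by (11) its $Q_T$ is smaller than that of an admitted action. Every deviation from $\Pi$ therefore gains at most

$$9B/T=54\sqrt{K\Lambda/T}\le\epsilon.$$

**Step 5: counting.** The expected number of audits is $\sum_t\phi_t\le256\Lambda\Delta^{-2}\ln(1+T/\tau)$. By a Chernoff bound, their number exceeds twice this value plus $\Lambda$ with probability at most $e^{-\Lambda}$. Each audit uses $NK$ samples, and the initial estimates use $\tilde O(NK/\Delta^2)$. Adding the call to Theorem 3 and the $T=\tilde O(K/\epsilon^2)$ main rounds gives the stated total.

The failure probabilities in Steps 1, 3 and 5 sum to at most

$$\big(2NK(T+1)+NK+2N+1\big)e^{-\Lambda}\le\delta/2.$$

The call to Theorem 3 accounts for the remaining $\delta/2$. ∎
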